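# Optimal Greedy Message Passing for Evaluating a Loss and Its Gradient via Dual Decomposition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Loss decomposition evaluates a loss over many classes by splitting the scores into blocks and passing messages between them. The known guarantee for greedy message passing is an error of order $1/T$ after $T$ rounds, plus a thresholding error that grows like $\ln T$. We show that if selected classes stay active, the same step size divides the first term by $T+1$ and removes the logarithm. A larger step size gives the rate $T^{-1-2/p}$ when the disagreement between blocks is bounded in $\ell_p$, for any $0<p\le2$. We then determine the exact minimax error of methods that select classes by their gradients, for every $T$ and every vector of per-class disagreements. One algorithm attains this value at threshold zero and is within a factor of two of optimal at every threshold.

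## FIELD

This paper concerns the convergence theory of search-based loss and gradient evaluation in large output spaces.

## BACKGROUND

Extreme classification, metric learning and word embedding all involve a very large number $K$ of classes. Maximum inner product search (MIPS) can locate the few classes that dominate the loss, but it becomes expensive as the dimension grows. Kale, Holtmann-Rice, Kumar, Yan and Yu [1] (see also [2]) therefore split the embedding into $B$ blocks, search each block separately, and reconcile the blocks through sparse messages $\Lambda$.

Let $G$ be the decomposed loss, $\Lambda^*$ the optimal messages, and $\tau$ the threshold below which gradient entries are ignored. For a convex $1/\mu$-smooth loss, their main result [1, Theorem 2] is that after $T$ rounds

$$G(\Lambda)-G(\Lambda^*)\le \frac{2B\|\Lambda^*\|^2}{\mu(T+2)}+2\tau\ln(T)\,\|\Lambda^*\|_1. \tag{1}$$

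For convergence of the gradient, they also assume strong convexity.

## SUMMARY

Put $\beta=B/\mu$, and let $w_k$ be the Euclidean norm of the optimal messages of class $k$. Then $\|w\|_2=\|\Lambda^*\|$ and $\|w\|_1\le\|\Lambda^*\|_1$. Under the hypotheses of (1), we prove the following bounds.

| Method | Optimization error | Thresholding error |
|---|---|---|
| Greedy message passing [1] | $2\beta\Vert w\Vert_2^2/(T+2)$ | $2\tau\ln(T)\Vert\Lambda^*\Vert_1$ |
| Algorithm 1, $a=2$ | $2\beta\Vert w\Vert_2^2/((T+1)(T+2))$ | $F_\tau\le\tau\Vert\Lambda^*\Vert_1$ |
| Algorithm 1, $a=6$ | $108\beta\Vert w\Vert_1^2/(T+6)^3$ | $F_\tau$ |
| Algorithm 2 | $\beta V_T(w)$ | $F_\tau$ |
| Lower bound for each term | $\beta V_T(w)$ | $F_\tau$ |

The quantities $F_\tau$ and $V_T(w)$ are given explicitly in (4) and (9), and $V_T(w)\le\|w\|_p^2\,T^{-1-2/p}$ for all $0<p\le2$. Algorithm 1 uses one loss and gradient evaluation per block per round and does not need to know $\mu$. Algorithm 2 adds a line search.

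We also obtain the optimal order of gradient error without strong convexity, and the optimal trade-off between rounds and active classes. Finally, we show that changing the algorithm is necessary. On the smoothed max-margin loss, the algorithm of [1] can have error $\Omega(\beta\|w\|_2^2/(T\ln^2T))$.

## DETAILED DESCRIPTION

One line of earlier work combines search with sampling. Mussmann, Levy and Ermon [3] estimate softmax quantities from $O(\sqrt K)$ retrieved classes, and Zharkov et al. [4] give near-optimal retrieval bounds. These results are specific to exponential weights and assume an index in the full dimension, which is what decomposition is meant to avoid.

A second line treats the objective as a black box. Accelerated methods achieve $O(\beta\|w\|_2^2/T^2)$ [5] and tolerate bounded gradient errors on bounded domains [6]. The optimized gradient method [7] has the best constant over a Euclidean ball [8], and the guarantee of [9] adapts to the observed gradients. Martínez-Rubio et al. [10] and Loginov et al. [11] recently went beyond $T^{-2}$ for minimizers in smaller balls. On an $\ell_1$ ball the rate is $T^{-3}$ up to logarithmic factors, which [11] attains using Steiner points of nested convex sets.

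Black-box methods do not use the fact that the optimal message of a class is known once that class has been scored. We use it to remove the logarithms, cover $p<1$, and find the exact value for each individual $w$.

A third line studies greedy sparse optimization. Adding one coordinate per round gives error $O(1/s)$ with $s$ coordinates under an $\ell_1$ bound [12], but takes $s$ rounds. Adding several at once has been analyzed for incoherent dictionaries [13]. In our setting, $O(s^{1/3})$ rounds suffice.

Several ingredients of our proofs are borrowed. Averaging toward an anchor point is standard in acceleration [5, 14], and [10, 11] exploit anchors that move little. Combining a gradient step with a line search follows [15]. Smoothed maxima of affine functions are classical hard instances [8, 16], and our model adapts the zero-respecting methods of [17]. The new observation is that the optimal messages, restricted to a growing set of classes, form an anchor whose successive moves have disjoint supports.

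### 1. Problem Setup

Fix a training example with embedding $\phi\in\mathbb R^D$ and scores $z=W\phi\in\mathbb R^K$. Splitting the coordinates into $B\ge2$ blocks gives $z=\sum_jz_j$, where $z_j=W^{(j)}\phi^{(j)}$. The loss $L:\mathbb R^K\to\mathbb R$ is convex and $1/\mu$-smooth, meaning that its gradient is $1/\mu$-Lipschitz. Norms without a subscript are Euclidean.

We use the standard fact [5, Theorem 2.1.5] that a convex $\beta$-smooth function $f$ on a Euclidean space satisfies

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2\beta}\|\nabla f(x)-\nabla f(y)\|^2. \tag{2}$$

#### 1.1 Scores Obtained via Search

In [1], each $z_j$ is first replaced by a sparse truncation $\tilde z_j$ obtained from a MIPS query, and (1) measures convergence to $L(\sum_j\tilde z_j)$. Our theorems hold for arbitrary vectors $z_j$. With truncated scores they compare directly with (1). With exact scores they give convergence to the true loss, and Section 3 shows how to implement this for the smoothed max-margin loss.

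### 2. Loss Decomposition

A message matrix $\Lambda\in\mathbb R^{B\times K}$ has rows $\lambda_j$ and columns $\Lambda[k]$. Let $\mathcal H$ be the subspace on which $\sum_j\lambda_j=0$. For a set $A$ of classes, $\Lambda_A$ is $\Lambda$ with the columns outside $A$ set to zero, and likewise for vectors. Define

$$u_j(\Lambda)=B(z_j+\lambda_j),\qquad G(\Lambda)=\frac1B\sum_jL(u_j(\Lambda)),\qquad \lambda_j^*=\frac zB-z_j.$$

The *gap* is $h(\Lambda)=G(\Lambda)-L(z)$. The *profile* of the scores is the vector $w$ with entries $w_k=\|\Lambda^*[k]\|$.

The first assertion below is [1, Theorem 1]. The second turns every bound on the gap into a bound on the gradient error.

**Theorem 1.** *The minimum of $G$ on $\mathcal H$ is $G(\Lambda^*)=L(z)$. Moreover, every $\Lambda\in\mathcal H$ satisfies*

$$\Big\|\frac1B\sum_j\nabla L(u_j(\Lambda))-\nabla L(z)\Big\|^2\le\frac{2h(\Lambda)}\mu. \tag{3}$$

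**Proof.** Apply (2) to $L$ with $x=u_j(\Lambda)$ and $y=z$, and average over $j$. The linear terms cancel because the $u_j(\Lambda)$ average to $z$. Convexity of the squared norm gives (3), and hence $h\ge0$. Finally, $u_j(\Lambda^*)=z$ for all $j$. ∎

Row $j$ of $\nabla G(\Lambda)$ is $\nabla L(u_j(\Lambda))$, so $G$ is $\beta$-smooth. Let $\Pi$ subtract the mean from a vector in $\mathbb R^B$. The gradient of $h$ on $\mathcal H$ is $g(\Lambda)=\Pi\nabla G(\Lambda)$, with $\Pi$ applied to each column, and $g(\Lambda^*)=0$.

#### 2.1 Search-Guided Message Passing

Fix $\tau\ge0$. Class $k$ is *flagged* at $\Lambda$ if $|[\nabla L(u_j(\Lambda))]_k|>\tau$ for some $j$.

The algorithm of [1] starts from zero. In iteration $t=1,2,\dots$, it moves the currently flagged columns a fraction $2/(t+2)$ of the way to $\Lambda^*$. Our first algorithm moves every column that has ever been flagged, and keeps the better point.

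**Algorithm 1: Persistent Message Passing**

> **input** Threshold $\tau\ge0$ and parameter $a\ge2$.
>
> 1. Set $A_0=\emptyset$ and $\Lambda^{-1}=0$. For $t=0,\dots,T$, perform steps 2–4.
> 2. Set $\eta_t=a/(t+a)$ and $Y^t=(1-\eta_t)\Lambda^{t-1}+\eta_t\Lambda^*_{A_t}$.
> 3. Form $A_{t+1}$ by adding the classes flagged at $Y^t$ to $A_t$.
> 4. Let $\Lambda^t$ be whichever of $Y^t$ and $\Lambda^{t-1}$ has smaller $G$.
> 5. Return $G(\Lambda^T)$ and $\frac1B\sum_j\nabla L(u_j(\Lambda^T))$.

As in [1], the output uses $T$ rounds of flagging and one final evaluation. Our second algorithm replaces the fixed step size by a line search.

**Algorithm 2: Persistent Message Passing with Line Search**

> **input** Threshold $\tau\ge0$, tolerance $\delta\ge0$, and $\beta$.
>
> 1. Set $A_0=\emptyset$ and $Y^0=0$. For $t=1,\dots,T$, perform steps 2–4.
> 2. Form $A_t$ by adding the classes flagged at $Y^{t-1}$ to $A_{t-1}$.
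> 3. Set $X^t=Y^{t-1}-\beta^{-1}g(Y^{t-1})_{A_t}$.
> 4. Choose $Y^t$ on the segment from $X^t$ to $\Lambda^*_{A_t}$ such that $\langle g(Y^t),Y^t-Z\rangle\le\delta$ for both endpoints $Z$.
> 5. Return $G(Y^T)$ and $\frac1B\sum_j\nabla L(u_j(Y^T))$.

A minimizer of $G$ on the segment satisfies step 4 with $\delta=0$.

Our lower bounds apply to the following class of methods.

**Definition.** A *$T$-round search-guided method* starts with $A_0=\emptyset$. For $t=0,\dots,T$, it may evaluate $L$ and $\nabla L$ at the points $u_j(\Lambda)$, for any number of $\Lambda\in\mathcal H$ supported on $A_t$. For $t<T$, it forms $A_{t+1}$ by adding to $A_t$ any of the classes flagged at those points. Its output messages lie in $\mathcal H$ and are supported on $A_T$. It may know all the scores, use randomness, and perform unlimited computation.

This class contains Algorithms 1 and 2, the algorithm of [1], and fully corrective methods that select flagged classes. At $\tau=0$, it also contains every method on $\mathcal H$ whose iterates lie in the span of past gradients, including those of [7, 9].

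#### 2.2 Error Analysis

The set $Q=\Pi([-\tau,\tau]^B)$ is compact, convex and symmetric. If $k$ is not flagged at $\Lambda$, then $g(\Lambda)[k]\in Q$. Define the thresholding error

$$F_\tau=\sum_k\max_{q\in Q}\Big\{\langle q,\Lambda^*[k]\rangle-\frac{\|q\|^2}{2\beta}\Big\}. \tag{4}$$

The $k$-th summand lies between $0$ and $\min\{\tau\|\Lambda^*[k]\|_1,\ \beta w_k^2/2\}$. In particular, $F_0=0$ and $F_\tau\le\tau\|\Lambda^*\|_1$.

**Theorem 2 (Persistent Message Passing).** *Algorithm 1 with $a=2$ satisfies*

$$h(\Lambda^T)\le\frac{2B\|\Lambda^*\|^2}{\mu(T+1)(T+2)}+F_\tau.$$

*For every $0<p\le2$ and $a\ge2+4/p$, it satisfies*

$$h(\Lambda^T)\le\frac{B\|w\|_p^2}{2\mu}\Big(\frac a{T+a}\Big)^{1+2/p}+F_\tau.$$

The single choice $a=6$ therefore covers all $p\in[1,2]$.

In the proofs of upper bounds we take $\beta=1$. This loses nothing, since dividing $L$, $\tau$ and $\delta$ by $\beta$ preserves the iterates and divides $h$ and $F_\tau$ by $\beta$. For either algorithm, let $A_{t+1}$ consist of $A_t$ and the classes flagged at $Y^t$, and write

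$$g^t=g(Y^t),\qquad M^t=\Lambda^*_{A_t},\qquad C_t=A_{t+1}\setminus A_t,$$

$$r_t=\|w_{C_t}\|,\qquad \gamma_t=\Big(\sum_{k\in C_t}\operatorname{dist}(g^t[k],Q)^2\Big)^{1/2}.$$

The sets $C_t$ are disjoint, so

$$\sum_tr_t^p\le\|w\|_p^p\qquad(0<p\le2). \tag{5}$$

**Lemma 1.** *For all $t\ge0$,*

$$h(Y^t)-F_\tau\le\langle g^t,Y^t-M^t\rangle+\gamma_tr_t-\tfrac12\gamma_t^2. \tag{6}$$

*For all $0\le i<t$,*

$$h(Y^t)\le h(Y^i)+\langle g^t,Y^t-Y^i\rangle-\tfrac12\|(g^t-g^i)_{A_t}\|^2-\tfrac12\gamma_t^2. \tag{7}$$

**Proof.** Apply (2) to $h$ with $x=\Lambda^*$ and $y=Y^t$, and discard $-\frac12\|g^t_{A_t}\|^2$. This gives

$$h(Y^t)\le\langle g^t,Y^t-M^t\rangle+\sum_{k\notin A_t}\Big(-\langle g^t[k],\Lambda^*[k]\rangle-\tfrac12\|g^t[k]\|^2\Big). \tag{8}$$

Write $g^t[k]=q_k+n_k$, where $q_k$ is the projection of $g^t[k]$ onto $Q$. Since $0\in Q$, we have $\langle q_k,n_k\rangle\ge0$. The $k$-th summand is therefore at most

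$$\Big(\langle-q_k,\Lambda^*[k]\rangle-\tfrac12\|q_k\|^2\Big)+\Big(\|n_k\|w_k-\tfrac12\|n_k\|^2\Big).$$

The first brackets sum to at most $F_\tau$. Since $n_k=0$ for $k\notin A_{t+1}$, Cauchy–Schwarz bounds the sum of the second brackets by $\gamma_tr_t-\gamma_t^2/2$. This proves (6).

For (7), apply (2) with $x=Y^i$ and $y=Y^t$. No class of $C_t$ was flagged at $Y^i$, so $g^i[k]\in Q$ for $k\in C_t$. Hence $\|(g^t-g^i)_{C_t}\|\ge\gamma_t$. The sets $C_t$ and $A_t$ are disjoint, and (7) follows. ∎

**Lemma 2.** *Let $0<p\le2$, $a\ge2+4/p$, $\eta_t=a/(t+a)$ and $\rho_t\ge0$. Suppose that $e_0\le\rho_0^2/2$ and*

$$e_t\le\min\{e_{t-1},\ (1-\eta_t)e_{t-1}+\tfrac12\eta_t^2\rho_t^2\}\qquad(t\ge1).$$

*Then $e_T\le\frac12\eta_T^{1+2/p}\big(\sum_{t=0}^T\rho_t^p\big)^{2/p}$.*

**Proof.** Put $\theta=p/2$ and $E_t=\max(e_t,0)^\theta$. We claim that

$$E_t\le(1-\theta\eta_t/2)E_{t-1}+(\theta/2)\,\eta_t^{1+\theta}\rho_t^p.$$

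If $\eta_t\rho_t^2\le e_{t-1}$, then $e_t\le(1-\eta_t/2)e_{t-1}$, and the claim follows from $(1-x)^\theta\le1-\theta x$. Otherwise $E_t\le E_{t-1}\le\eta_t^\theta\rho_t^p$, and the claim follows by averaging these two upper bounds with weights $1-\theta\eta_t/2$ and $\theta\eta_t/2$.

Bernoulli's inequality and $\theta a/2\ge1+\theta$ give

$$\Big(\frac{\eta_t}{\eta_{t-1}}\Big)^{1+\theta}\ge1-\frac{1+\theta}{t+a}\ge1-\frac{\theta\eta_t}2.$$

Thus $E_t/\eta_t^{1+\theta}$ increases by at most $(\theta/2)\rho_t^p\le2^{-\theta}\rho_t^p$ at step $t$. Its initial value is at most $2^{-\theta}\rho_0^p$. Sum over $t$ and raise to the power $1/\theta$. ∎

**Proof of Theorem 2.** Let $e_t=h(\Lambda^t)-F_\tau$. Since $Y^0=M^0=0$, inequality (6) gives $e_0\le r_0^2/2$.

For $t\ge1$, we have $\Lambda^{t-1}=Y^i$ for some $i<t$. Add $\eta_t$ times (6) to $1-\eta_t$ times (7). The inner products cancel by the definition of $Y^t$, leaving

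$$e_t\le(1-\eta_t)e_{t-1}+\eta_t\gamma_tr_t-\tfrac12\gamma_t^2\le(1-\eta_t)e_{t-1}+\tfrac12\eta_t^2r_t^2.$$

For $a=2$, this implies $(t+1)(t+2)e_t\le t(t+1)e_{t-1}+2r_t^2$. Telescoping and (5) prove the first bound. Step 4 ensures $e_t\le e_{t-1}$, so Lemma 2 and (5) prove the second. ∎

We turn to the exact rate. For $T\ge1$ and $r=(r_0,\dots,r_T)\ge0$, define

$$\begin{aligned}
v(r)&=\max_{\gamma_0,\dots,\gamma_T\ge0}\ \min_{0\le i\le T}\Big\{\gamma_ir_i-\sum_{l=i}^{T-1}\gamma_l^2-\tfrac12\gamma_T^2\Big\},\\
V_T(w)&=\max_{C_0,\dots,C_T\subseteq[K]\text{ disjoint}}v\big(\|w_{C_0}\|,\dots,\|w_{C_T}\|\big).
\end{aligned} \tag{9}$$

The first maximum is attained because the term with $i=0$ tends to $-\infty$ as $\|\gamma\|\to\infty$. Taking $\gamma=0$ shows that $v(r)\ge0$.

**Lemma 3.** *Let $\Phi(r)=(\sum_{i=0}^Tr_i^{-2})^{-1}$, interpreted as zero if some $r_i=0$. Then*

$$\Phi(r)/4\le v(r)\le2\Phi(r).$$

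*Let $w^{(s)}$ be $w$ with its $s$ largest entries set to zero. For $0\le s<T$ and $0<p\le2$,*

$$V_T(w)\le\|w^{(s)}\|_p^2\,(T-s)^{-1-2/p}.$$

**Proof.** If $\Phi>0$, the choice $\gamma_i=\Phi/(2r_i)$ gives $v\ge\Phi/2-\Phi/4$.

For the upper bounds, suppose $v>0$ and take an optimal $\gamma$. Set

$$c_i=v+\sum_{l=i}^{T-1}\gamma_l^2+\tfrac12\gamma_T^2,\qquad\text{so that}\qquad0<c_i\le\gamma_ir_i. \tag{10}$$

In particular, all $r_i$ and $\gamma_i$ are positive. For $i<T$,

$$\frac1{c_{i+1}}-\frac1{c_i}=\frac{\gamma_i^2}{c_ic_{i+1}}\ge\frac{\gamma_i^2}{c_i^2}\ge r_i^{-2}.$$

Likewise $1/v-1/c_T\ge r_T^{-2}/2$. Hence $1/v\ge\sum_{i<T}r_i^{-2}+r_T^{-2}/2$, which gives $v\le2\Phi$.

Among $C_0,\dots,C_{T-1}$, choose $T-s$ sets that avoid the $s$ largest entries of $w$. Over these sets, $\sum r_i^p\le\|w^{(s)}\|_p^p$. The power mean inequality then gives $\sum r_i^{-2}\ge(T-s)^{1+2/p}/\|w^{(s)}\|_p^2$. ∎

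For example, $V_T(w)$ decays geometrically if the sorted entries of $w$ do. If $w$ has $T+1$ equal nonzero entries and no others, then $V_T(w)\ge\frac14\|w\|_p^2(T+1)^{-1-2/p}$.

**Theorem 3 (Exact Rate).** *For every $T\ge1$, Algorithm 2 satisfies*

$$h(Y^T)\le\beta V_T(w)+F_\tau+T\delta.$$

**Proof.** Steps 3 and 4 give $\langle g^t,Y^t-Y^{t-1}\rangle\le\delta-\langle g^t,g^{t-1}_{A_t}\rangle$. Substitute this into (7) with $i=t-1$ and expand the square:

$$h(Y^t)\le h(Y^{t-1})+\delta-\tfrac12\|g^t_{A_t}\|^2-\tfrac12\|g^{t-1}_{A_t}\|^2-\tfrac12\gamma_t^2.$$

Since $C_{t-1}\subseteq A_t$ and $0\in Q$, we have $\|g^{t-1}_{A_t}\|\ge\gamma_{t-1}$. Thus $e_t=h(Y^t)-F_\tau-t\delta$ satisfies

$$e_t\le e_{t-1}-\tfrac12(\gamma_{t-1}^2+\gamma_t^2).$$

Inequality (6) gives $e_i\le\gamma_ir_i-\gamma_i^2/2$, using step 4 for $i\ge1$ and $Y^0=M^0$ for $i=0$. Chaining from any $i$ to $T$ yields

$$e_T\le\gamma_ir_i-\sum_{l=i}^{T-1}\gamma_l^2-\tfrac12\gamma_T^2.$$

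Therefore $e_T\le v(r)\le V_T(w)$. ∎

**Theorem 4 (Matching Lower Bounds).** *Fix $B\ge2$, $\mu>0$, $T\ge1$ and $\tau\ge0$. All losses below are convex and $1/\mu$-smooth.*

1. *For every $w\in\mathbb R^K_{\ge0}$, there are scores with profile $w$ and a loss on which every $T$-round search-guided method has gap at least $\beta V_T(w)$.*
2. *For every choice of scores, there is a loss on which every search-guided method has gap at least $F_\tau$.*
3. *If $w$ has a zero entry, there are scores with profile $w$ and two losses with the following property. Any estimate of $\nabla L(z)$ computed from the evaluations of a $T$-round search-guided method has expected squared error at least $\beta V_T(w)/(16\mu)$ on one of the two losses.*

**Proof.** For parts 1 and 3, we may assume $V_T(w)>0$. Take sets $C_0,\dots,C_T$ attaining $V_T(w)$. Put $r_i=\|w_{C_i}\|>0$ and $b_i=w_{C_i}/r_i$, so that the $b_i$ are orthonormal.

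*Construction.* Let $n_+=\lceil B/2\rceil$ and $n_-=\lfloor B/2\rfloor$. Let $n_+$ of the numbers $\sigma_1,\dots,\sigma_B$ equal $\sigma_+$ and the rest equal $\sigma_-$, where

$$\sigma_+=\sqrt{n_-/(Bn_+)},\qquad\sigma_-=-\sqrt{n_+/(Bn_-)}.$$

Then $\sum_j\sigma_j=0$, $\sum_j\sigma_j^2=1$ and $\sigma_j^2\ge1/(2B)$. The scores $z_j=\sigma_jw$ have sum $z=0$ and profile $w$.

Take any positive numbers $\gamma_i,c_i$ with $c_i\le\gamma_ir_i$ for $i\le T$ and $c_{i+1}=c_i-\gamma_i^2$ for $i<T$. For $\sigma\in\{\sigma_+,\sigma_-\}$, define

$$\Psi_{i,\sigma}(y)=\sigma\gamma_i\langle b_i,y\rangle-\sigma^2(\gamma_ir_i-c_i),\qquad\Psi=\max\{0,\ \max_{i,\sigma}\Psi_{i,\sigma}\}.$$

Let $f(x)=\min_y\{\Psi(y)+\frac12\|x-y\|^2\}$ be the Moreau envelope of $\Psi$. It is convex and 1-smooth. If $y$ is the minimizer, then $\nabla f(x)=x-y$ is a convex combination of the gradients of the affine pieces that attain $\Psi(y)$. Also $f(0)=0$, since $\Psi\ge0=\Psi(0)$.

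Set $L(u)=(B^2/\mu)f(u/B)$. This loss is $1/\mu$-smooth, and

$$h(\Lambda)=\beta\sum_jf(\sigma_jw+\lambda_j).$$

*Each round reveals at most one set.* Suppose $x$ agrees with $\sigma w$ on $C_t\cup\dots\cup C_T$, and let $\sigma'$ be the other member of $\{\sigma_+,\sigma_-\}$. Write $\nabla f(x)=\sum_l\xi_lb_l$ and $y=x-\nabla f(x)$. Because $\nabla f(x)$ is a convex combination as above, $\sigma\xi_l\le\sigma^2\gamma_l$. For $l\ge t$, we have $\langle b_l,y\rangle=\sigma r_l-\xi_l$, so

$$\Psi_{l,\sigma}(y)=\sigma^2c_l-\sigma\gamma_l\xi_l\ge\sigma^2(c_l-\gamma_l^2). \tag{11}$$

We claim that $\xi_l=0$ for every $l>t$.

- If $\sigma\xi_l>0$, then $\Psi_{l,\sigma}$ attains $\Psi(y)$. But (11) gives $\Psi_{l,\sigma}(y)<\sigma^2c_l\le\sigma^2(c_t-\gamma_t^2)\le\Psi_{t,\sigma}(y)$, a contradiction.
- If $\sigma\xi_l<0$, then $\Psi_{l,\sigma'}$ attains $\Psi(y)$. But $\langle b_l,y\rangle$ has the sign of $\sigma$, so $\Psi_{l,\sigma'}(y)<0\le\Psi(y)$, again a contradiction.

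Apply the claim to each $x=\sigma_jw+\lambda_j$. By induction on $t$, the active set $A_t$ of any search-guided method is disjoint from $C_t\cup\dots\cup C_T$.

*Part 1.* Use the optimal $\gamma$ in (9) and the numbers $c_i$ of (10). At the output, $x_j=\sigma_jw+\lambda_j$ agrees with $\sigma_jw$ on $C_T$. Bounding $\Psi$ below by the single piece $\Psi_{T,\sigma_j}$ gives

$$f(x_j)\ge\sigma_j^2c_T-\tfrac12\sigma_j^2\gamma_T^2=\sigma_j^2V_T(w).$$

Summing over $j$ proves part 1.

*Part 2.* For each $k$, let $\zeta^k\in[-\tau,\tau]^B$ maximize

$$-\langle\zeta,\Lambda^*[k]\rangle-\|\Pi\zeta\|^2/(2\beta).$$

By symmetry, the maximum is the $k$-th summand of (4). Let $\bar\zeta^k$ be the mean of the entries of $\zeta^k$, and define

$$L(u)=\sum_k\max_{|\alpha|\le\tau}\Big\{\alpha[u-z]_k-\frac\mu2(\alpha-\bar\zeta^k)^2\Big\}.$$

This loss is convex and $1/\mu$-smooth, with $L(z)=0$ and $\|\nabla L\|_\infty\le\tau$. No class is ever flagged, so the output is $\Lambda=0$. Since $u_j(0)-z=-B\lambda_j^*$, choosing $\alpha=\zeta_j^k$ in block $j$ gives $h(0)\ge F_\tau$.

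*Part 3.* Return to the construction, now with $\Phi=\Phi(r)$, $\gamma_i=\Phi/(2r_i)$ and $c_0=\Phi/2$. Then $c_T-\gamma_T^2=\Phi/4$. Choose $k$ with $w_k=0$, let $\mathbf e_k$ be its coordinate vector, and put $\kappa=\sqrt{\Phi/(8B)}$. Build losses $L_\pm$ as before from

$$\Psi_\pm(y)=\max\{\Psi(y),\ \kappa^2\pm\kappa y_k\}.$$

Consider a point $x=\sigma_jw+\lambda_j$ evaluated by the method on the loss built from $\Psi$. Class $k$ is never flagged there, so the corresponding minimizer $y$ has $y_k=0$. By (11), $\Psi(y)\ge\sigma_j^2\Phi/4\ge\kappa^2$. Thus $\Psi_\pm\ge\Psi$ with equality at $y$, so $y$ is also the minimizer for $\Psi_\pm$. The method therefore receives identical values and gradients on $L_+$ and $L_-$.

At $x=0$, the minimizer for the new affine piece alone is $\mp\kappa\mathbf e_k$. There $\Psi_\pm$ equals that piece, so this point is also the minimizer for $\Psi_\pm$. Hence $\nabla L_\pm(0)=\pm\beta\kappa\mathbf e_k$. On one of the two losses, the expected squared error is at least $\beta^2\kappa^2=\beta\Phi/(8\mu)$. Lemma 3 gives $\Phi\ge V_T(w)/2$, which completes the proof. ∎

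**Corollary (Minimax Value).** *At $\tau=0$, for every $B\ge2$, $T\ge1$ and $w\in\mathbb R^K_{\ge0}$,*

$$\min_{\substack{T\text{-round search-}\\\text{guided methods}}}\ \ \sup_{\substack{L\text{ convex, }1/\mu\text{-smooth}\\\text{scores with profile }w}}h(\text{output})=\frac B\mu\,V_T(w).$$

*Algorithm 2 with $\delta=0$ attains this value for all $T$ and $w$ simultaneously. For $\tau>0$, its worst-case gap on each profile is at most twice the minimax value.*

**Proof.** Combine Theorem 3 with parts 1 and 2 of Theorem 4. For $\tau>0$, bound the sum of the two terms by twice the larger. ∎

In particular, $\beta V_T(w)$ never exceeds the guarantee of the optimized gradient method. By (3) and part 3, the squared gradient error of Algorithm 2 at $\tau=\delta=0$ is within a factor of 32 of optimal on every profile with a zero entry.

**Cost Analysis.** Activating class $k$ requires its $B$ block scores, which cost $O(D)$ operations and are computed once. Beyond the evaluations, a round of Algorithm 1 costs $O(B|A_t|)$, the cost of reading the stored messages. The size of the active set can also be controlled directly.

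Define the *capped variant* of Algorithm 1 by taking $a=6$ and $\tau=0$ and making two changes:

- Step 3 adds only the set $C_t$ of $m$ inactive classes with the largest nonzero $\|g^t[k]\|$, or all such classes if there are fewer.
- Step 4 uses $Y^t-\beta^{-1}g^t_{C_t}$ in place of $Y^t$.

**Theorem 5 (Rounds and Classes).** *After the $T$ rounds $t=0,\dots,T-1$, the capped variant has activated at most $s=mT$ classes. For every $p\in[1,2]$, its gap is at most*

$$217\,\beta\|w\|_p^2\big(T^{-1-2/p}+s^{1-2/p}\big).$$

*In the worst case over instances with a given $\|w\|_p$, this is optimal up to an absolute constant among $T$-round search-guided methods that activate at most $s$ classes.*

**Proof.** Take $\beta=1$. Let $S$ index the $\min(s,K)$ largest entries of $w$, and put

$$F=\tfrac12\|w_{S^c}\|^2,\qquad\gamma_t=\|g^t_{C_t}\|,\qquad\rho_t=r_t+\|w_S\|_1/\sqrt m.$$

Inequality (8) did not use the selection rule, so it still holds. Its summands over $C_t$ total at most $\gamma_tr_t$. For $k\notin A_{t+1}$, the summand is at most $\gamma_tw_k/\sqrt m$ and also at most $w_k^2/2$. Use the former bound on $S$ and the latter outside $S$ to obtain

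$$h(Y^t)-F\le\langle g^t,Y^t-M^t\rangle+\gamma_t\rho_t.$$

Convexity gives $h(Y^t)\le h(\Lambda^{t-1})+\langle g^t,Y^t-\Lambda^{t-1}\rangle$. Average these two inequalities with weights $\eta_t$ and $1-\eta_t$. The gradient step lowers $h$ by at least $\gamma_t^2/2$, and $\eta_t\gamma_t\rho_t-\gamma_t^2/2\le\eta_t^2\rho_t^2/2$. Thus $e_t=h(\Lambda^t)-F$ satisfies the hypotheses of Lemma 2 with exponent 1, and

$$h(\Lambda^{T-1})\le F+108\,T^{-3}\Big(\sum_{t<T}\rho_t\Big)^2.$$

Hölder's inequality and (5) give

$$\sum_{t<T}\rho_t\le\big(T^{1-1/p}+T^{3/2}s^{1/2-1/p}\big)\|w\|_p.$$

Every entry of $w$ outside $S$ is at most $s^{-1/p}\|w\|_p$, so $2F\le s^{1-2/p}\|w\|_p^2$. The upper bound follows.

The first term is necessary by Theorem 4, applied to $T+1$ equal entries. For the second, take $L(u)=\|u-z\|^2/(2\mu)$, so that $h(\Lambda)=\frac\beta2\|\Lambda-\Lambda^*\|^2$. If $w$ consists of $2s$ equal entries, any output supported on $s$ classes has gap at least $\beta\|w\|_p^2s^{1-2/p}/8$. ∎

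For $p=1$, put $N=1+\beta\|w\|_1^2/\epsilon$. Then accuracy $\epsilon$ takes $O(N)$ active classes and $O(N^{1/3})$ rounds.

### 3. Practical Considerations

**Line Search.** Parametrize the segment in Algorithm 2 by $[0,1]$. If the derivative of $G$ is nonnegative at $0$ or nonpositive at $1$, take that endpoint. Otherwise, bisect until the derivative has magnitude at most $\delta>0$. The derivative is $\beta\|M^t-X^t\|^2$-Lipschitz, so $O(\log(2+\beta\|M^t-X^t\|^2/\delta))$ evaluations suffice.

**MIPS Queries without Truncation.** With one positive label $0$ and negative labels $k\ge1$, the smoothed max-margin loss is

$$L(u)=\max_{\alpha\ge0,\ \sum_k\alpha_k\le1}\Big\{\sum_k\alpha_k(1+[u]_k-[u]_0)-\frac\mu2\Big(\|\alpha\|^2+\Big(\sum_k\alpha_k\Big)^2\Big)\Big\}. \tag{12}$$

Its gradient on the negative labels is the maximizer $\alpha$. The optimality conditions give $\alpha_k=([u]_k-\theta)_+/\mu$ for a scalar $\theta$.

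In block $j$, an inactive class has score $B[z_j]_k$, so an exact MIPS index of dimension $D/B$ can list these classes in decreasing order. Solve (12) on the active and retrieved labels, and stop retrieving when the last inactive negative label receives weight zero. The same $\theta$ then satisfies the optimality conditions for all remaining labels, so the evaluation is exact.

For Algorithm 1 with $\tau=0$, every retrieved negative label except the last becomes active. Each list is therefore read to depth at most $|A_{T+1}|+2$, and Theorem 2 applies to the true loss with no truncation error.

## EXAMPLE EMBODIMENTS

Two examples show that the rates above are sharp for the loss (12) itself. In both, $B=2$, there are $n$ negative labels, and

$$2z_1=(1,y),\qquad2z_2=(1,-y),\qquad y\in\mathbb R^n_{>0}.$$

Thus $L(z)=0$, the positive label has optimal message zero, and $\beta\|w\|_p^2=\|y\|_p^2/\mu$.

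**Example 1 (The algorithm of [1] does not accelerate).** Fix $T\ge1$ and $0\le\tau<1$. Put

$$n=\lceil2\ln(T+2)\rceil,\qquad\mu=\frac2{en(T+4)},\qquad y_t=\frac{\Gamma(t/n)}{\Gamma((t+2)/n)}\quad(t\ge1),$$

and use $y=(y_1,\dots,y_n)$. The functional equation of $\Gamma$ gives $y_{t+n}=\frac t{t+2}y_t$.

With $\psi=\Gamma'/\Gamma$, we have $\ln y_t=-\int_0^{2/n}\psi(t/n+x)\,dx$. The bounds $\psi'(x)\ge1/x$ and $\psi(x)\le\ln x$ give

$$\ln\frac{y_t}{y_{t+1}}\ge\frac2{n(t+3)}\quad(t\ge1),\qquad y_t\ge\frac1e\quad(t\le T+2).$$

So the sequence decreases, and for $t\le T+1$ we have $y_t-y_{t+1}\ge\mu$ and $y_t\ge2\mu$. Also $y_1=3\Gamma(1+1/n)/\Gamma(1+3/n)<4$, because $n\ge3$ and $0.88\le\Gamma\le1$ on $[1,2]$.

Suppose that before iteration $t\le T+1$, the negative labels in block 1 have scores $y_t,\dots,y_{t+n-1}$ in some order. Block 2 has the opposite scores, so its loss and gradient vanish. In block 1, consider $\alpha$ with all its weight on the top label. The partial derivative of the objective in (12) is $y_t-2\mu\ge0$ for that label and at most $y_{t+1}-\mu\le y_t-2\mu$ for the others. This $\alpha$ is therefore optimal.

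Only the top negative label is flagged, and the update changes its score to $\frac t{t+2}y_t=y_{t+n}$. By induction, the gap after $T$ iterations is $(y_{T+1}-\mu)/2\ge1/(4e)$. Since $\beta\|\Lambda^*\|^2\le16n/\mu$,

$$h\ge\frac{\beta\|\Lambda^*\|^2}{32e^2\,\lceil2\ln(T+2)\rceil^2\,(T+4)}.$$

No analysis of the original algorithm can therefore improve the first term of (1) by more than a factor of $O(\ln^2T)$.

**Example 2 (The exponent $1+2/p$ is sharp for the margin loss).** Take $n=4T+3$ and $y_k=k\mu$. Within either block, the scores of inactive negative labels differ by at least $\mu$. If two of them had positive weight, the larger weight would exceed 1. Hence only the top inactive negative label of each block can be flagged in a round.

After $T$ rounds of any search-guided method, labels $3T+3$ and $T+1$ are still inactive. In (12), put all the weight on label $3T+3$ in block 1 and on label $T+1$ in block 2. The two scores of the positive label sum to 2, so

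$$h\ge\tfrac12\big((3T+3)-(T+1)-2\big)\mu=\mu T.$$

Since $\beta\|w\|_p^2\le\mu n^{2+2/p}$ and $n\le7T$, this gives

$$h\ge7^{-2-2/p}\,\beta\|w\|_p^2\,T^{-1-2/p}.$$

## WHAT IS CLAIMED

Under the hypotheses of [1, Theorem 2], the bound (1) can be replaced by $(B/\mu)V_T(w)+F_\tau$, and each term is exactly optimal for search-guided methods.

The round lower bounds do not cover methods that activate unflagged classes. The upper bounds use the closed form of $\Lambda^*$ on active classes, so they do not settle whether the logarithms in [11] are needed in the black-box model. As in [1], the total running time also depends on the MIPS indexes and on how $w$ grows with $K$.

## References Cited

1. S. Kale, D. Holtmann-Rice, S. Kumar, E. Yan, X. Yu. Systems and methods for evaluating a loss function or a gradient of a loss function via dual decomposition. US Patent 10,510,021 B1, 2019.
2. I. E.-H. Yen, S. Kale, F. Yu, D. Holtmann-Rice, S. Kumar, P. Ravikumar. Loss decomposition for fast learning in large output spaces. ICML, 2018.
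3. S. Mussmann, D. Levy, S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. arXiv:1707.03372.
4. S. Zharkov, K. Singal, A. Padaki, A. Andoni. Attention via black-box vector search. arXiv:2610.10135.
5. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
6. A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM J. Optim.*, 2008.
7. D. Kim, J. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016.
8. Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.
9. B. Grimmer, K. Shu, A. L. Wang. Beyond minimax optimality: a subgame perfect gradient method. arXiv:2412.06731.
10. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
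11. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
12. S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.
13. E. Liu, V. N. Temlyakov. Super greedy type algorithms. arXiv:1010.5423.
14. A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
15. Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.
16. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
17. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
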